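# Quantum Fault Tolerance Without Calibration on Unknown, Slowly Drifting Universal Hardware

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault-tolerant processors are tuned before a computation and retuned as their controls drift. We prove that neither step is necessary in principle. Consider qubits whose gates, idle evolution, reset states and measurement bases are all unknown and may drift arbitrarily far. Assume that pulses act only on the qubits they address, that the hardware is independent of our random choices, and that someone who knew the hardware could always approximate every two-qubit gate on each edge in $n$ time steps. We construct a randomized compiler that, given $n$, runs any circuit over a fixed finite set of real gates with six physical qubits per qubit and slowdown $O(n^2)$. If the noise per step is below $c/n^2$ and the drift per step is below $c/n^4$, the result is exactly the intended circuit under weak local stochastic noise. This yields a threshold theorem for universal computation with no trusted quantum operation, no characterization and no feedback. For nonadaptive layer-by-layer compilers with constant qubit overhead, the slowdown $n^2$ and noise tolerance $1/n^2$ are optimal, whereas known static hardware achieves $n$ and $1/n$. The constants come from compactness arguments and are not estimated.

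## I. Introduction

Threshold theorems assume that every physical operation is close to a known ideal operation [1,2]. Calibration is how this assumption is met. Because analog controls drift, it has to be repeated for as long as the machine runs, and it is an obstacle for processors with few external control lines [3].

One response is to calibrate from the syndromes produced by error correction [4,5]. Gong and Hu [6] gave this approach a rigorous basis. They showed that, after Pauli twirling, the detection rate is convex near a calibrated point and can be minimized at a speed independent of the code distance. Their starting premise is that fault tolerance needs a successful initial calibration followed by continual stabilization. This leaves a more basic question: is knowledge of the hardware a prerequisite for fault tolerance, and if not, how much is it worth?

Here we show that it is not a prerequisite, provided the hardware is local, uniformly universal, weakly noisy and slowly drifting. A single random pulse schedule, drawn without looking at the device, then performs a fault-tolerant computation. No pulse has to be close to a known gate, and neither inverses nor an identity operation are supplied. We also determine the cost. If known hardware needs $n$ steps per gate, unknown hardware needs $\Theta(n^2)$ steps and tolerates noise $\Theta(1/n^2)$ in the worst case. The lower bounds apply to nonadaptive layer-by-layer compilers with constant qubit overhead.

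Earlier robust-control methods start from a model. Composite pulses, ensemble control and adiabatic schemes remove unknown parameters from Hamiltonians of known form [7–9]. Other proposals accept arbitrary gates but first learn them [10,11]. Closer to our methods, Ref. [12] refocuses an unknown unitary using trusted pulses, and Ref. [13] builds accurate inverses from approximate Pauli gates. The closest result we know is in Ref. [14]. It shows that inverse-free sequences realize prescribed gates in a common unknown basis, uniformly over devices near a given universal gate set.

We need a word-approximation statement of this kind. We prove it in Appendix A, borrowing Thom's commutator construction [15] and the contract-and-jump strategy of Ref. [12]; Lubotzky [16] proved a related theorem for finite simple groups. We claim no priority for this tool. Our contributions are the threshold theorem for an entire drifting processor with unknown preparation and readout, and the matching quadratic bounds.

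## II. Calibration-free compilation and its guarantees

**Hardware.** Physical qubits sit on a graph, and time advances in *ticks*. In each tick, every qubit takes part in exactly one *pulse*. The choices are one of $k$ single-qubit pulses, the two-qubit pulse of an incident edge, a reset, or a measurement. Waiting counts as one of the $k$ single-qubit pulses.

Each pulse has an *underlying operation*, which depends on its position and on the time. This is a unitary, a reset to a pure state, or a measurement in an orthonormal basis, according to the type of pulse. All underlying operations are unknown.

On the projective unitary group $\mathrm{PU}(D)$, put $|g|=\min_\varphi\|g-e^{i\varphi}I\|$ and $d(g,h)=|gh^{-1}|$. Fix $\varepsilon_0>0$ such that no proper closed subgroup of $\mathrm{PU}(4)$ is an $\varepsilon_0$-net. Such a constant exists [18]. We assume:

- **(H1) Controllability.** Freeze the underlying operations at any time. On every edge, the schedules of exactly $n$ ticks of unitary pulses on its two qubits form an $\varepsilon_0$-net of $\mathrm{PU}(4)$.
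- **(H2) Noise.** Each actual pulse is a channel or instrument on the qubits it addresses, within diamond distance $p$ of its underlying operation.
- **(H3) Drift.** Each underlying operation changes by at most $v$ in diamond norm per tick.

The hardware trajectory may be adversarial and arbitrarily correlated across the device, but it must be independent of the compiler's random bits.

Condition (H1) is a quantitative form of universality. Every static universal edge satisfies it for some $n$. A controller that knows a static device reaches any fixed gate accuracy in $O(n)$ ticks, and so tolerates $p$ of order $1/n$ (Appendix B).

**Circuits.** Fix a finite set $\mathcal G$ of real orthogonal gates on at most three qubits, including the identity. A *real circuit* is a sequence of layers beginning with a layer of resets. Each layer partitions the qubits into *locations*, which are connected in the circuit's interaction graph. A location carries a gate from $\mathcal G$, a reset to $|0\rangle$, or a $Z$ measurement. The partitions are fixed in advance, but the operations may depend on earlier outcomes.

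The circuit has *local stochastic noise of strength $\eta$* if there is a random set $\mathcal F$ of faulty locations with

$$\Pr[S\subseteq\mathcal F]\le\eta^{|S|}\qquad\text{for every set }S\text{ of locations}.$$

Locations outside $\mathcal F$ are ideal. Those inside act arbitrarily on their qubits, their outcomes and an environment.

We replace each circuit qubit by a *site*, which is a path of six physical qubits divided into three two-qubit *cells*. Adjacent sites are joined by a physical edge.

### A. Bases defined by the hardware itself

A *letter* is a random schedule of $\Theta(n^2)$ ticks on a few qubits. It is drawn once and can be replayed. Its value as a unitary is unknown, but (H1) makes the distribution of that value close to Haar measure in the weak sense.

Two generic letters $A,B$ on a cell single out an orthonormal basis $g(A,B)$, which we call a *frame*. It consists of eigenvectors of $A$, with order and phases fixed by $B$. For every real orthogonal $O$, a fixed product of letters approximates $gOg^{-1}$ with high probability. Thus we can compute in the frame without learning it.

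A fixed frame would eventually drift to a point where these products fail, and might stay there for a long time. We therefore move the data into a fresh random frame after every layer, in the spirit of randomized compiling [17]. Failures then become short-lived and local, which is what error correction needs.

### B. Provable simulation under unknown, time-dependent controls

In its frame, a site consists of six virtual qubits. One of them, in the third cell, holds the data. The other five are workspace.

> **Algorithm 1: Calibration-free compilation**
>
> **Input:** a real circuit and the bound $n$.
>
> For every cell and every layer boundary, draw two frame letters. Then, for each location:
> 1. Draw two private letters acting on all of its sites.
> 2. Run the gate, reset or measurement gadget of Appendix C in the incoming frame.
> 3. Apply a uniformly random Pauli operator to the workspace. With probability $\eta/2$, do the same to the data and replace any reported outcome by a fair coin.
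> 4. Move to the outgoing frame, and pad to a common duration with synthesized identities.

**Theorem 1 (Simulation on unknown drifting hardware).** *Fix $k$, $\mathcal G$ and $\eta\in(0,1)$. There are constants $C,c>0$ such that, for every $n$, Algorithm 1 compiles any real circuit using six physical qubits per circuit qubit and at most $Cn^2$ ticks per layer. On every hardware satisfying (H1)–(H3) with*

$$p\le c/n^2,\qquad v\le c/n^4,$$

*the reported outcomes have exactly the distribution of the circuit under some local stochastic noise of strength $\eta$. The schedule depends on outcomes only where the circuit itself does.*

The constants do not depend on the width or depth of the circuit. The total drift is unrestricted as long as (H1) continues to hold.

### C. Scalable fault tolerance without feedback

We use the threshold theorem in the following form [1,2]. There is $\eta_0>0$ such that any Hadamard–Toffoli circuit of size $s$ can be simulated with error $\varepsilon$, under local stochastic noise of strength $\eta_0$, by a nonadaptive real circuit with $\mathrm{polylog}(s/\varepsilon)$ overhead in width and depth. The simulating circuit is real because the measurement-free CSS procedures of Ref. [1] for these gates and for error correction use only real gates. Hadamard and Toffoli suffice for universal quantum computation [19]. Theorem 1 with $\eta=\eta_0$ gives the following.

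**Corollary 1 (Threshold without calibration).** *For each $k$ there is $c>0$ with the following property. Any Hadamard–Toffoli circuit of size $s$ can be run with error $\varepsilon$ by a nonadaptive random schedule that works on every hardware with the required graph satisfying (H1)–(H3), $p\le c/n^2$ and $v\le c/n^4$. The overhead is $\mathrm{polylog}(s/\varepsilon)$ in qubits and $n^2\,\mathrm{polylog}(s/\varepsilon)$ in time.*

Syndrome extraction for CSS codes is also real. Known memory thresholds under local stochastic noise, including those for CSS low-density parity-check codes [20], therefore carry over with a sixfold qubit overhead.

With polynomial overhead, one can also use random static hardware, for which no single $n$ works on all edges of an arbitrarily large device.

**Corollary 2 (Randomly manufactured processors).** *Let $k\ge2$. Let every unitary pulse be static and independently Haar distributed, and let the reset states and measurement bases be arbitrary but fixed in advance. There is $p_0>0$ such that, under (H2) with $p\le p_0$, any Hadamard–Toffoli circuit of size $s$ can be run by a nonadaptive, hardware-independent schedule of size $\mathrm{poly}(s,\log(1/\varepsilon))$ on a suitable graph. Its error, averaged over the hardware, is at most $\varepsilon$.*

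### D. The quadratic cost is unavoidable

The hard instance is a familiar one: weakly driven qubits with unknown frequencies. Write $h$ for the binary entropy.

**Theorem 2 (Lower bounds).** *There are constants $k$ and $C'$ such that, for all large $n$, every $p\in[0,1]$ and every graph on $N$ qubits, there is a random static hardware satisfying (H1)–(H3) with the following properties. Start in $|0\cdots0\rangle$ and run any program chosen independently of the hardware.*

*(a) If the program, possibly adaptive, uses at most $R$ pulses, then all its raw outcomes are $0$ with probability at least $1-64R/n^2$.*

*(b) If the program is nonadaptive and $pn^2\ge C'$, then at every time the expected fraction of qubits in $|1\rangle$ is at most $q=C'/\log(pn^2)$. If the program depends on a message and $q\le1/2$, the qubits hold at most $Nh(q)$ bits about that message.*

Part (b) allows any running time and any connectivity. It says that the storage rate of every nonadaptive scheme tends to zero as $pn^2\to\infty$.

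Call a compiler *layer-by-layer* if the pulses and readout rule of a layer depend only on that layer's operations and on shared randomness, and the readout uses only that layer's raw outcomes. Apply a nonadaptive such compiler to the circuit "reset, $X^b$, measure". For $\eta\le1/12$, it must report $b$ with probability at least $3/4$. If it uses $O(1)$ physical qubits, (a) forces $\Omega(n^2)$ ticks and (b) forces $p=O(1/n^2)$. Both match Theorem 1.

## III. Discussion

In this model, calibration improves speed and noise tolerance but is not needed for a threshold. Within the class of compilers above, its worst-case benefit is exactly quadratic.

The result is one of principle. The hardware-independent constants are presumably very large, and we do not propose Algorithm 1 as a practical replacement for Refs. [4–6]. The model excludes leakage, non-Markovian baths and coupling between qubits that are not jointly addressed. We have not shown that the drift exponent four is optimal.

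Theorem 2 also leaves open whether growing qubit overhead can beat the $1/n^2$ noise tolerance. A nonadaptive program might, for example, calibrate the device internally and store the results in its own qubits.

## Appendix A: Words in unknown gates

Let $G=\mathrm{PU}(D)$. This group is compact, connected and simple. It acts orthogonally and irreducibly on its Lie algebra $\mathfrak g$ by $\mathrm{Ad}$. Its continuous automorphisms are unitary conjugations, possibly composed with complex conjugation, and they form a compact group of isometries. Group commutators obey

$$|[g,h]|\le2|g|\,|h|,\qquad |[g,h]|\le2\min(|g|,|h|).\tag{A1}$$

A *word* is a product of variables and their inverses. It is *positive* if it uses no inverses. A tuple in $G^r$ is *universal* if it generates a dense subgroup. Its positive words are then dense too, since a closed subsemigroup of a compact group is a subgroup.

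**Proposition 1.** *Let $\mu$ be a probability measure concentrated on a Borel set $\Omega\subset G^r$ of universal tuples. Let $F:\Omega\to G$ be Borel, with $F(\alpha z)=\alpha F(z)$ whenever $\alpha$ is an automorphism and $z,\alpha z\in\Omega$. For every $\varepsilon>0$, some positive word $w$ satisfies*

$$\mu\{z:d(w(z),F(z))<\varepsilon\}>1-\varepsilon.$$

In the next two lemmas, $X\subset G^r$ is a compact set of universal tuples, no two of which are related by an automorphism. For distinct $x,y\in X$, the pairs $(w(x),w(y))$ are dense in $G\times G$. Indeed, by Goursat's lemma and simplicity, their closure is either $G\times G$ or the graph of an automorphism.

### 1. Approximation with inverses

**Lemma 1.** *For every continuous $Z:X\to\mathfrak g$, the map $e^Z$ is a uniform limit of words.*

*Proof.* Let $\Gamma\subset C(X,G)$ be the uniform closure of the words. It is a group.

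*Step 1: for each $x\in X$, there are words of arbitrarily small supremum norm that are nontrivial at $x$.* By pigeonhole there is $J$ such that every $g\in G$ has $|g^j|\le1/4$ for some $1\le j\le J$. By density, choose a word $a$ with $a(x)^j\ne1$ for all these $j$.

For words $u,u'$ that are nontrivial at $x$, define $u*u'=[u,bu'b^{-1}]$, choosing the word $b$ so that the result is nontrivial at $x$. This is possible because the conjugates of $u'(x)$ generate the centerless group $G$.

By (A1), replacing $u$ by $u*u$ at least halves $|u|$ wherever $|u|\le1/4$. Iterating from $a^j$ gives words $u_j$, nontrivial at $x$, for which $\min_j|u_j|$ is uniformly as small as we wish. The word $u_1*(u_2*(\cdots*u_J))$ is nontrivial at $x$ and has norm at most $2^J\min_j|u_j|$.

*Step 2: an integer combination of adjoint actions approximates $I/2$.* Let $\mathcal R$ be the ring of integer combinations of the matrix-valued functions $\mathrm{Ad}\,w$. For a small word $w$, the element

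$$a_w=2I-\mathrm{Ad}\,w-\mathrm{Ad}\,w^{-1}\in\mathcal R$$

satisfies $0\preceq a_w\preceq I/2$. Its kernel at $x$ is the fixed space of $\mathrm{Ad}\,w(x)$. If $w(x)\ne1$, the common kernel of all $a_{bwb^{-1}}(x)$ is a proper invariant subspace, hence zero.

By Step 1 and compactness, finitely many such elements $a_j$ have a positive definite sum throughout $X$. For large $t$, the element $A=\sum_ja_j^t$ therefore has spectrum in a compact subinterval of $(0,1)$. The polynomials $(1-(1-2A)^m)/2$ have integer coefficients and converge uniformly to $I/2$. Thus there are words $b_i$ and signs $s_i$ such that

$$Q=\sum_is_i\,\mathrm{Ad}\,b_i\quad\text{satisfies}\quad\|I-2Q\|\le1/4\ \text{ on }X.$$

*Step 3: small elements of $\Gamma$ have square roots in $\Gamma$.* The map $\Phi(f)=\prod_ib_if^{s_i}b_i^{-1}$ preserves $\Gamma$, and $\log\Phi(e^Y)=QY+O(\|Y\|^2)$. Suppose $e^Z\in\Gamma$ and $\sup\|Z\|\le\rho$. Set

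$$f_0=1,\qquad f_{t+1}=f_t\,\Phi(f_t^{-2}e^Z).$$

Write $f_t=e^{Z/2}e^{Y_t}$, so that $Y_0=-Z/2$. Then

$$f_t^{-2}e^Z=e^{-Y_t}\exp\big(-\mathrm{Ad}(e^{-Z/2})Y_t\big).$$

As long as $\|Y_t\|\le\rho$, this gives

$$Y_{t+1}=(I-2Q)Y_t+O(\rho\|Y_t\|).$$

For a small fixed $\rho$, it follows that $Y_t\to0$ uniformly. Hence $e^{Z/2}\in\Gamma$. Repeating the argument and taking limits gives $e^{tZ}\in\Gamma$ for all real $t$.

*Step 4: localization.* Let $\mathfrak L=\{Z:e^{tZ}\in\Gamma\text{ for all }t\}$. By the Lie product formula, this is a closed linear space. It is a module over the closed real algebra $\mathcal A$ generated by the functions $\mathrm{Ad}\,w$. By Steps 1 and 3 and irreducibility, its values at each $x$ fill $\mathfrak g$. It suffices to show that $\mathcal A$ contains every continuous scalar function, since a partition of unity then gives $\mathfrak L=C(X,\mathfrak g)$.

For $x\ne y$, the pairs of values of elements of $\mathcal A$ include all $(\mathrm{Ad}\,g,\mathrm{Ad}\,h)$. Averaging over $h$ shows that they include $(I,0)$. The algebra is closed under transposition. Symmetrizing and applying functional calculus gives an element equal to $I$ near $x$ and to $0$ near $y$. Finite products give elements equal to $I$ near $x$ and supported in any prescribed neighborhood of $x$.

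Choose finitely many such elements $e_j$, supported near points $x_j$, with $S=\sum_je_j^{\mathsf T}e_j\succeq I$. The elements $S^{-1/2}e_j^{\mathsf T}e_jS^{-1/2}$ lie in $\mathcal A$, are positive semidefinite, and sum to $I$. For continuous $\phi:X\to\mathbb R$, their combination with coefficients $\phi(x_j)$ tends uniformly to $\phi I$ as the supports shrink. ∎

### 2. Removing inverses

**Lemma 2.** *For every finite measure $\nu$ on $X$ and $\varepsilon>0$, there are positive words $y_1,\dots,y_r$ such that $\max_i|x_iy_i(x)|<\varepsilon$ outside a set of measure less than $\varepsilon$.*

*Proof.* First treat $y\in G^r$ as a free variable, and let $\Delta=\max_i|x_iy_i|$. Call a positive word in $x,y$ *null* if it reduces to the empty word upon setting $y_i=x_i^{-1}$. A null word of length $\ell$ has norm at most $\ell\Delta$.

*Contraction.* A null word $W$ is a closed walk from the identity in the Cayley tree of the free group. Write $y_i=x_i^{-1}e^{E_i}$ and move all error factors to the left. This gives

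$$\log W=\sum_{i,a}m(a,i)\,\mathrm{Ad}\,a(x)\,E_i+O(\|E\|^2),\tag{A2}$$

where $m(a,i)$ counts the steps from $ax_i$ to $a$. Conversely, take any positive integer weighting of the edges of a finite subtree containing $\{1,x_j\}$. An Euler tour, crossing each edge that many times in each direction, gives a null word beginning with $x_j$ and having these counts.

The adjoint actions of the $D^2$ Weyl operators sum to zero on $\mathfrak g$. By Lemma 1 there are words $a_1=1,a_2,\dots,a_{D^2}$ such that $P=\sum_l\mathrm{Ad}\,a_l$ has norm at most $1/2$ on $X$. Let $\mathcal T$ be a finite subtree containing every $a_l$ and every edge $\{1,x_j\}$.

Add up all translates $a_{l_1}\cdots a_{l_t}\mathcal T$, with multiplicity. Their union is connected because $a_1=1$ and $a_l\in\mathcal T$. For this weighting, the coefficient of $E_i$ in (A2) is

$$P^t\sum_{a:\{a,ax_i\}\in\mathcal T}\mathrm{Ad}\,a,$$

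which tends uniformly to zero. Fix a large $t$, and write the resulting null words as $x_jW_j'$. There is then $\Delta_0>0$ such that the simultaneous substitution $y_j\leftarrow W_j'(x,y)$ at least halves $\Delta$ whenever $\Delta\le\Delta_0$.

*Jumps.* Fix $(x,y)$ with $x_iy_i\ne1$ for some $i$. The closure $H$ of the values of null words is a subsemigroup, hence a subgroup. For a positive word $a$ in $x$, let $a^*$ be its reversal with each $x_j$ replaced by $y_j$. Both $ax_iy_ia^*$ and $aa^*$ are null, so $a(x_iy_i)a^{-1}\in H$. Density and simplicity give $H=G$.

Consequently, at every $(x,y)$, some substitution $y_j\leftarrow y_jV_j$ with null, possibly empty, words $V_j$ achieves $\Delta<\Delta_0$. By compactness of $X\times G^r$, a finite list of $J$ such jumps covers all points. Let $\ell$ bound the lengths of their words.

*Iteration.* In one round, contract $\lceil\log_2(1+\ell)\rceil$ times and then apply a uniformly random jump. A round preserves the condition $\Delta\le\Delta_0$, and establishes it from any state with probability at least $1/J$. Start from $y=x$. After $t$ rounds, the condition fails with probability at most $(1-1/J)^t$ for every $x$. Average over $\nu$ to fix the jumps, and finish with further contractions. Each $y_j$ remains a positive word in $x$ throughout. ∎

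### 3. Proof of Proposition 1

Embed $G^r$ in a Euclidean space, and let $\sigma(z)$ be the lexicographically least point of the automorphism orbit of $z$. This map is Borel. By Lusin's theorem, $\sigma$ and $F$ are continuous on a compact $Y\subset\Omega$ with $\mu(Y)>1-\varepsilon/4$.

The set $X=\sigma(Y)$ satisfies the hypotheses of both lemmas. Define $\tilde F(\alpha z)=\alpha F(z)$ for $z\in Y$ and $\alpha z\in X$. This is well defined by hypothesis, and continuous because its graph is compact. Words commute with automorphisms, so it suffices to approximate $\tilde F$ with respect to the image of $\mu|_Y$.

By inner regularity, we may discard a further mass $\varepsilon/4$ and make $X$ a finite disjoint union of compact sets, on each of which $\tilde F$ is within $\varepsilon/4$ of a constant. A locally constant map has a continuous logarithm, so Lemma 1 approximates it within $\varepsilon/4$ by a word. Lemma 2 removes the inverses from that word, at a cost below $\varepsilon/4$ in both distance and measure. ∎

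## Appendix B: Random letters and frames

We first justify the two remarks following (H3). Suppose a compact set $S$ generates a dense subgroup of $\mathrm{PU}(4)$. Since that group is simple, the Kawada–Itô theorem [21] shows that convolution powers of a measure with support $S$ converge weakly to Haar measure. So the covering radius of $S^m$ decreases to zero, and every universal edge satisfies (H1) for all large $n$. The closed $\varepsilon_0$-nets form a compact family in the Hausdorff metric, so this convergence is uniform over them by Dini's theorem. Known hardware therefore reaches any fixed accuracy in $O(n)$ ticks.

### 1. Mixing in $O(n^2)$ ticks

For each location, fix a spanning tree of its at most 18 physical qubits. For a cell, use its single edge. A letter of length $\tau$ consists of $\tau$ independent ticks, each uniform among the assignments of unitary pulses along this tree. Its *value* is the product of the underlying unitaries, frozen at a specified reference time.

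**Lemma 3.** *Consider finitely many independent letters, an open set $\mathcal O$ in the product of their groups, and $\varepsilon>0$. There is $C_1=C_1(\mathcal O,\varepsilon,k)$ such that, under (H1), letters of length at least $C_1n^2$ have values in $\mathcal O$ with probability at least $\mathrm{Haar}(\mathcal O)-\varepsilon$.*

*Proof.* Let $\pi$ be a nontrivial irreducible representation of the group of one letter. We claim there is $c_\pi>0$ with the following property. For any unit vector $\xi$ and any choice of an $\varepsilon_0$-net on each tree edge, some net element moves $\xi$ by at least $c_\pi$.

Otherwise, take a limit of counterexamples. The stabilizer of the limiting vector meets each edge group $\mathrm{PU}(4)$ in a closed subgroup that is an $\varepsilon_0$-net, so it contains that edge group. Two-qubit gates on a connected graph generate the whole group. This contradicts the choice of $\pi$.

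Let $u_1,\dots,u_K$ be the one-tick unitaries, where $K$ is bounded in terms of $k$. Put $M=K^{-1}\sum_j\pi(u_j)$ and $\xi_t=M^t\xi$. Then

$$\|\xi_t\|^2-\|\xi_{t+1}\|^2=\frac1K\sum_j\|\pi(u_j)\xi_t-\xi_{t+1}\|^2.$$

For every schedule $w$ of exactly $n$ ticks, telescoping and Cauchy–Schwarz give

$$\|\pi(w)\xi-\xi_n\|\le\sqrt{nK(1-\|\xi_n\|^2)}.$$

Take schedules $w,w'$ that apply the same single-qubit pulses away from one edge. By (H1), the ratios $w'^{-1}w$ contain an $\varepsilon_0$-net on that edge. Hence $c_\pi\le2\sqrt{nK(1-\|\xi_n\|^2)}$, that is,

$$\|M^n\|^2\le1-\frac{c_\pi^2}{4Kn}.$$

So $\|M^\tau\|$ is arbitrarily small once $\tau/n^2$ is large, uniformly in the hardware.

Now choose a continuous $0\le\phi\le\mathbf 1_{\mathcal O}$ with integral at least $\mathrm{Haar}(\mathcal O)-\varepsilon/2$. By the Peter–Weyl theorem, $\phi$ is uniformly approximated by a finite sum of products of matrix coefficients. The letters are independent and there are finitely many tree shapes, so the lemma follows. ∎

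### 2. Frames and virtual gates

Let $A,B\in\mathrm{PU}(4)$. Suppose $A$ has simple spectrum, with unit eigenvectors $e_j$, and that the numbers $|\langle e_j,Be_j\rangle|$ are distinct. Order the eigenvectors by these numbers. Suppose also that every $\langle e_j,Be_1\rangle$ is nonzero, and choose phases so that these four numbers have the same argument. This fixes the basis up to a common phase, and defines $g(A,B)=(e_1,\dots,e_4)\in\mathrm{PU}(4)$.

The map $g$ is continuous on an open set of full Haar measure, where it satisfies

$$g(WAW^{-1},WBW^{-1})=Wg(A,B),\qquad g(\bar A,\bar B)=\overline{g(A,B)}.\tag{B1}$$

Elsewhere, set $g=1$. By the first identity, $g$ is Haar distributed when $A,B$ are independent and Haar distributed. For a single qubit, complex conjugation is an inner automorphism and the two identities are incompatible. This is why cells have two qubits.

For a location, let $g_{\rm in}$ and $g_{\rm out}$ be the tensor products of its cell frames at its two boundaries. We regard a cell letter as acting trivially on the other cells.

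**Lemma 4.** *Let $O$ be real orthogonal on the sites of a location, let $g'\in\{g_{\rm in},g_{\rm out}\}$, and let $\varepsilon>0$. Some positive word in the frame letters and the two private letters is within $\varepsilon$ of $g'Og_{\rm in}^{-1}$ on an open set of product Haar measure greater than $1-\varepsilon$.*

*Proof.* Almost every pair in $\mathrm{PU}(D)$ is universal. Indeed, a universal pair exists [22], so having a common fixed vector in a given nontrivial irreducible representation is a proper analytic condition. There are countably many such representations, and every proper closed subgroup fixes a vector in one of them.

Let $\Omega$ be the full-measure set on which all frames are defined, every frame pair is universal on its cell, and the private pair is universal on the location. Suppose $z,\alpha z\in\Omega$. Then $\alpha$ preserves each cell's copy of $\mathrm{PU}(4)$, and hence each cell's matrix algebra. It is therefore conjugation by a tensor product of cell unitaries, possibly composed with complex conjugation of the whole location.

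Since $\bar O=O$, (B1) shows that $F=g'Og_{\rm in}^{-1}$ satisfies $F(\alpha z)=\alpha F(z)$. Apply Proposition 1. The set where the frames are defined and the error is below $\varepsilon$ is open. ∎

## Appendix C: The simulation guarantee

### 1. The gadgets

We first describe the gadgets with frozen, noiseless hardware and exact virtual gates. Three steps are available: apply a real orthogonal matrix in the incoming frame, physically reset the first cell of a site, and physically measure one qubit of that cell and then reset the cell. Write $\psi$ for the reset state of the cell and $E$ for the projector onto outcome $1$.

*Gate.* Apply the required gate to the virtual data qubits.

*Reset.* Reset cell 1 and swap it with cell 2. Reset cell 1 and swap it with cell 3. Reset cell 1 once more. The swaps are virtual, so the state in the frame is $\varphi^{\otimes3}$ for an unknown $\varphi\in\mathbb C^4$. It lies in the symmetric subspace, which has a real orthonormal basis and dimension $20\le32$. Apply a fixed real orthogonal matrix that maps this subspace into $|0\rangle_{\rm data}\otimes\mathbb C^{32}$.

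*Measurement.* Let $R=\mathrm{diag}(-1,1,1,1)$. In one trial, reset cell 1, apply $R$ to it controlled on the data qubit, and measure. Run $m$ such trials and $m$ trials without the controlled gate. Report $1$ if the two observed frequencies differ by more than $\kappa/2$, and report $0$ otherwise.

For data value $0$, the two outcome probabilities agree. For data value $1$, they differ by

$$\beta(g)=\langle\psi|R_gER_g|\psi\rangle-\langle\psi|E|\psi\rangle,\qquad R_g=gRg^{-1},$$

where $g$ is the frame of cell 1. Reflections carry $\psi$ to every pure state, and $E$ is not scalar. So $\beta$ is a nonzero analytic function, and it vanishes only on a null set.

The pairs $(\psi,E)$ range over a compact set. For any $\varepsilon>0$, we can therefore choose $\kappa>0$ and finitely many open sets of frame letters, each of Haar measure above $1-\varepsilon$, such that every $(\psi,E)$ has $|\beta|>\kappa$ throughout one of them.

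On that set, Hoeffding's inequality bounds the probability of a wrong report by some $\zeta$ that tends to zero as $m$ grows. The gadget uses the data only as a control. Once the workspace and raw outcomes are discarded, it is therefore within $O(\sqrt\zeta)$ of a $Z$ measurement in diamond norm.

*Final randomization.* Put $\delta=\eta/2$. Pauli operators are real up to phase, so steps 3 and 4 of Algorithm 1 are covered by Lemma 4. Viewed from the incoming frame to the outgoing frame, the intended channel of a location is

$$(1-\delta)\mathcal I+\delta\mathcal D.\tag{C1}$$

Here $\mathcal I$ performs the ideal operation on the data and replaces the workspace by the maximally mixed state. The channel $\mathcal D$ replaces all outputs, including any reported bit, by the maximally mixed state.

### 2. Proof of Theorem 1

*Choice of constants.* Put $\varepsilon_1=\min\{\delta^7,2^{-37}\delta\}$. Divide time into blocks of $\tau$ ticks. Playing a letter takes one block. A reset block repeats the reset pulses. A measurement block measures in its first tick and resets for the remaining ticks. We make the following choices in order.

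1. Choose $\kappa$ and $m$ so that the exceptional Haar measure and the measurement error are both below $\varepsilon_1/4$.
2. The gadgets now use finitely many virtual gates, a bounded number of times. Choose words for them by Lemma 4, with total exceptional measure and total diamond error per gadget below $\varepsilon_1/4$. Pad all gadgets to a common number $M_0$ of blocks.
3. Cells that are not being addressed must idle. Apply Proposition 1 to Haar measure on $\mathrm{PU}(4)^2$ with $F(z)=z_1^{-1}$, and multiply the resulting word by $z_1$. This gives a positive word of length $\ell\ge1$ that approximates the identity. In each layer, every cell draws two further letters of length $\tau/\ell$ and plays this word whenever it idles for a block. Choose the word so that its total exceptional measure and total error per location are below $\varepsilon_1/4$.
4. Take $\tau=\ell\lceil C_1n^2\rceil$. Choose $C_1$ so large that Lemma 3 loses less than $\varepsilon_1/4$ in total on the finitely many open sets above.

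A layer lasts $L=M_0\tau=O(n^2)$ ticks. The reference time of a frame letter is its layer boundary. For all other letters, and for $\psi$ and $E$, it is the start of the layer. In particular, two consecutive layers use exactly the same frame at their common boundary.

Call a location *good* if its letters satisfy the conditions in items 1–3 for every operation it might carry, and *bad* otherwise. A location is bad with probability at most $\varepsilon_1$.

By (H2) and (H3), replacing the frozen pulses by the actual ones changes the channel of a location by at most

$$18L(p+Lv).$$

This is below $\varepsilon_1/4$ if $p\le c/n^2$ and $v\le c/n^4$ with $c$ small enough.

*Conversion to stochastic faults.* Condition on all letters, and average over the random choices in step 3 of Algorithm 1. These choices are independent between locations. The frames cancel at common boundaries, so the physical process is the composition of the location channels written in their frames.

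At a good location, the channel $\mathcal N$ equals (C1) plus a Hermiticity-preserving map $\mathcal E$ with $\|\mathcal E\|_\diamond\le\varepsilon_1$. The input and output dimensions satisfy $d_{\rm in}\le2^{18}$ and $d_{\rm out}\le2^{19}$. The Choi matrix of $\delta\mathcal D$ is $\delta I/d_{\rm out}$, while that of $\mathcal E$ has norm at most $d_{\rm in}\varepsilon_1\le\delta/d_{\rm out}$. Hence $\mathcal N'=\mathcal D+\mathcal E/\delta$ is completely positive and trace preserving, and

$$\mathcal N=(1-\delta)\mathcal I+\delta\mathcal N'.$$

We may therefore give each location an independent coin of bias $\delta$, and call it faulty if it is bad or its coin comes up. Every other location acts ideally on the data. The workspace serves as the environment. The set of faults does not depend on which operations an adaptive circuit selects.

*Locality of faults.* A location shares letters with at most six others. Any set $S'$ of locations thus contains at least $|S'|/7$ locations with disjoint sets of letters. So all of $S'$ is bad with probability at most $\varepsilon_1^{|S'|/7}\le\delta^{|S'|}$. It follows that

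$$\Pr[S\subseteq\mathcal F]\le\sum_{S'\subseteq S}\delta^{|S'|}\delta^{|S|-|S'|}=\eta^{|S|}.\qquad∎$$

### 3. Proof of Corollary 2

Give every layer of the fault-tolerant circuit its own row of qubits, and swap the data into the next row after each layer. Each site then takes part in at most three locations that touch the data. All other locations are irrelevant to the output.

Haar-random single-qubit pulses almost surely generate a dense set of local gates, and the two-qubit pulse is almost surely entangling. Local gates and any entangling gate are universal [23]. By Appendix B, the probability that an edge violates (H1) tends to zero as $n\to\infty$. Fix $n$ so that it is below $\varepsilon_1/17$.

Repeat the preceding proof, now also calling a location bad if one of its at most 17 tree edges violates (H1). A location is bad with probability at most $2\varepsilon_1$. Badness is independent between locations on disjoint sites, and each relevant location shares sites with at most six others. The relevant faults thus have strength at most $\delta+(2\varepsilon_1)^{1/7}\le2\eta$.

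Charge each faulty swap to the preceding circuit location. At most four locations are charged to each original one, so the original circuit has local stochastic noise of strength $8\eta$. Take $\eta=\eta_0/8$ and $p_0=c/n^2$. ∎

## Appendix D: The lower bounds

### 1. The hardware

Let $Z_\theta=\mathrm{diag}(1,e^{i\theta})$, $\gamma=8/n$ and $k=2k'$. Give the qubits independent uniform frequencies $\alpha_j\in[0,2\pi)$. The single-qubit pulses on qubit $j$ are

$$Z_{\alpha_j+2\pi l/k'}\,e^{-is\gamma X},\qquad 0\le l<k',\quad s\in\{0,1\}.$$

The pulse on edge $ij$ is $(Z_{\alpha_i}\otimes Z_{\alpha_j})\,\mathrm{CZ}$. Resets prepare $|0\rangle$, and measurements are in the $Z$ basis. After each tick, noise resets every qubit independently with probability $p/4$. This satisfies (H2), and (H3) with $v=0$.

To check (H1), write a single-qubit gate as $Z_ae^{-ibX}Z_{a'}$ with $0\le b\le\pi/2$. A controller that knows $\alpha_j$ can choose $l$ in each tick to bring the accumulated diagonal phase within $\pi/k'$ of any value. It sets this phase near $a'$, holds it there during $\lfloor b/\gamma\rfloor$ pulses with $s=1$, and then moves it near $a+a'$. The error is $O(1/k'+\gamma)$. Any duration of at least $\pi/(2\gamma)+2$ ticks suffices.

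Every two-qubit gate is a product of three CZ gates and four rounds of single-qubit gates [24]. The total duration is $\pi n/4+O(1)\le n$. So (H1) holds for a large constant $k'$ and all large $n$.

### 2. Proof of Theorem 2(a)

Fix the program's random bits and the noise events. Follow the branch in which every measurement returns $0$ and every reset acts by the Kraus operator $|0\rangle\langle0|$. The amplitude to end in $|0\cdots0\rangle$ along this branch is a polynomial $f$ in the variables $z_j=e^{i\alpha_j}$.

Setting all $z_j=0$ inserts a projection onto $|0\rangle$ after each unitary pulse. Hence $|f(0)|\ge\cos^R\gamma$. By Parseval's identity,

$$\mathbb E_\alpha|f|^2\ge|f(0)|^2\ge1-R\gamma^2.\qquad∎$$

### 3. Proof of Theorem 2(b)

Fix the program's random bits and its message. Put $B=p/\gamma^2=pn^2/64$, $\lambda=\sqrt B$ and $T=\lceil4\ln\lambda/p\rceil$. For large $B$, we have $2\lambda\gamma^2T\le1$.

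First consider a window of $T$ ticks that starts in a computational basis state $|x\rangle$. Let $y$ be the basis string found at its end, and $|y|$ its Hamming weight. We claim that

$$\mathbb E\,\lambda^{|y|}\le(2e)^N.\tag{D1}$$

Condition on the noise events. By Parseval's identity, averaging over $\alpha_j$ is equivalent to attaching a counter to qubit $j$, initially zero, and replacing $Z_{\alpha_j}$ by an increment controlled on that qubit. This is an instance of the recording idea of Ref. [25].

Define a reference bit $r_j$ that equals $x_j$ until qubit $j$ is first reset, by the program or by noise, and equals $0$ afterwards. Let $m_j$ be the counter minus the value it would have if the qubit followed $r_j$. A unitary pulse first applies its drive, if any, and then adds $y_j-r_j$ to $m_j$, where $y_j$ is the current value of the qubit. Define the diagonal weight

$$w_j=\begin{cases}1,&m_j=0\text{ and }y_j=r_j,\\ \lambda,&m_j>0,\\ 2\lambda,&\text{otherwise.}\end{cases}$$

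While $r_j=1$, the state is supported on $m_j\le0$, and $m_j=0$ forces $y_j=1$. Diagonal gates, measurements, resets and undriven increments therefore do not increase $\mathbb E\prod_jw_j$. A driven pulse does not increase the contribution of the sectors with $m_j\ne0$ either.

Consider a driven pulse in the sector $m_j=0$. Let $a$ and $b$ be the components of the state with $y_j=r_j$ and $y_j\ne r_j$, with the weights of the other qubits included in the norm. Their contribution before the pulse is $\|a\|^2+2\lambda\|b\|^2$.

If $r_j=1$, then $b=0$, and the new contribution is at most $(1+2\lambda\gamma^2)\|a\|^2$. If $r_j=0$, it is

$$\|a\|^2+\|b\|^2+(\lambda-1)\|b\cos\gamma-ia\sin\gamma\|^2\le(1+2\lambda\gamma^2)\|a\|^2+2\lambda\|b\|^2.$$

Each pulse thus multiplies $\mathbb E\prod_jw_j$ by at most $1+2\lambda\gamma^2$. At the end of the window, this expectation is at most $e^{2\lambda\gamma^2NT}\le e^N$.

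Let $U$ count the qubits that suffered no noise reset in the window. Any other qubit with $y_j=1$ has $w_j\ge\lambda$, so $\lambda^{|y|}\le\lambda^U\prod_jw_j$. Moreover,

$$\mathbb E\,\lambda^U\le(1+\lambda e^{-pT/4})^N\le2^N.$$

This proves (D1).

The true state at the start of the window may depend on $\alpha$, because the program may have stored information about the frequencies in the qubits. However, every state is bounded above by $I=\sum_x|x\rangle\langle x|$. Summing (D1) over $x$ gives $\mathbb E\,\lambda^{|y|}\le(4e)^N$. At times earlier than $T$, the same bound follows directly from the initial state $x=0$. Jensen's inequality now gives

$$\frac{\mathbb E|y|}{N}\le\frac{\ln(4e)}{\ln\lambda}\le\frac{C'}{\log(pn^2)}=q.$$

Finally, fix the hardware and the program's random bits. The Holevo information about the message is at most the entropy of the message-averaged state. By subadditivity, this is at most $\sum_jh(q_j)$, where $q_j$ is the excitation probability of qubit $j$ in that state. Averaging and using the concavity of $h$ gives the bound $Nh(q)$ whenever $q\le1/2$. ∎
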